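\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{exmp}{Example}[section]

\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\size}{\mathsf{Size}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

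\title{Post-selection Conformal Prediction with Level-Specific Scores:\\ The Minimax Price of Choosing the Level Afterwards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous conformal inference lets an analyst choose the miscoverage level after calibration, provided that all prediction sets come from one score. We determine how far this proviso can be relaxed. Suppose that a separate class of candidate sets is given for each of a collection of exchange rates $\lambda\in[e^{-n},e^n]$ between coverage and size. The \emph{price} is the smallest $\eps$ for which simultaneously $\delta$-PAC sets can certify a value of coverage minus $\lambda$ times size within $\eps$ of the best candidate, at all these rates at once. We assume $n$ IID observations, allow randomized sets, and take the worst case over a known size measure. For every nontrivial collection of candidates and $\delta\le1/8$, the price has order $\min\{1,\sqrt{(d+\log(1/\delta))/n}\}$, where $d$ is the largest VC dimension of the candidates in a window of length $n^{-1/2}$ in $\log\lambda$. Different windows thus need no multiplicity correction, although procedures that only certify the given candidates can be forced to pay one. For a growing number of tie-free scores, one per rate, with log-rates separated by much more than $n^{-1/2}$, we find the exact constant at fixed $\delta$: it is twice the Kolmogorov quantile. It is attained by merging the scores into one and applying the confidence band method of Sarkar and Kuchibhotla.
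\end{abstract}

\section{Introduction}

\subsection{Simultaneous conformal inference}
Split conformal prediction turns a pre-trained non-conformity score $s:\cZ\to\R$ into a prediction set $\{z:s(z)\le t\}$, with the threshold $t$ read from calibration data $Z_1,\dots,Z_n$. Throughout, these are IID from an unknown $P$. Write $\cov_P(C)$ for the probability that a fresh draw from $P$ falls in $C$. For a level $\alpha$ fixed in advance, $t$ can be chosen so that the coverage is at least $1-\alpha$ with probability $1-\delta$ \citep{vovk}.

An analyst who finds the set too large will want to revise $\alpha$. To permit this, \citet{sk} introduced the \emph{simultaneous $\delta$-PAC guarantee}
\begin{equation}\label{eq:simul}
\prob\big(\cov_P(\wh C_\alpha)\ge1-\alpha\ \text{ for all }\alpha\big)\ge1-\delta ,
\end{equation}
and obtained it from a confidence band for the distribution function of $s(Z)$. With the DKW band \citep{dkw,massart}, the slack in coverage has order $\sqrt{\log(1/\delta)/n}$, as it does for one level. A Bonferroni correction over the thresholds would have put an additional $\log n$ under the square root.

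\subsection{Other guarantees for a data-dependent level}
Uniform bounds for a one-parameter family also underlie the calibration-conditional p-values of \citet{bates} and the data-adaptive risk control of \citet{nguyen}. A second line of work uses e-values \citep{gauthier,koning}. It needs only exchangeability, but it bounds the expected ratio of miscoverage to the selected level, which is a different guarantee. We work with \eqref{eq:simul}.

\subsection{Limitations of a single score}
The saving over Bonferroni comes from the fact that the sublevel sets of one score are nested. Many predictors, however, are trained for one operating point. The score of conformalized quantile regression \citep{cqr} depends on the target level, and a set-valued classifier can be trained with a chosen penalty on size. Refitting at several operating points gives sets that cross. One can certify all of them by multiple testing \citep{ltt}, which brings the logarithm back. One can also make them nested by cumulative unions, but then one poor set inflates all its successors.

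We therefore ask what post-selection must cost when each operating point has its own candidates. We index operating points by the exchange rate $\lambda$ between coverage and size, and measure the cost as the largest shortfall in certified coverage minus $\lambda$ times size. The size measure is known, sets may be randomized, and rates lie in $[e^{-n},e^n]$. The lower bounds are worst-case over $P$ and the size measure.
\begin{enumerate}
\item For every nontrivial collection of candidates and $\delta\le1/8$, the minimax cost is determined up to universal constants by a \emph{local} VC dimension (Theorem~\ref{thm:main}). Only candidates whose log-rates lie within $n^{-1/2}$ of each other count together. The lower bound holds for all procedures.
\item Arbitrary scores attached to $h$-separated log-rates can be merged into a single score that matches each of them at its own rate. For fixed $\delta$ and $h\le1/2$, the loss is $O(\log(2+nh^2)/(nh))$ (Theorem~\ref{thm:route}). This is $o(n^{-1/2})$ once $h\sqrt n\to\infty$.
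\item In that regime, with a growing number of tie-free scores, the method of \citet{sk} applied to the merged score is asymptotically minimax, including the constant (Theorem~\ref{thm:sharp}). Refitting at every operating point then costs nothing to first order, and no other method has a smaller first-order cost.
\item Forming new sets is essential. With $m$ rates, a procedure restricted to the candidates and their mixtures can be forced to lose $\frac12\min\{1,\sqrt{\log m/n}\}$, however far apart the rates are (Proposition~\ref{prop:proper}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:form} defines the price and states its characterization. Section~\ref{sec:methods} reviews related techniques, describes the merging construction and gives the exact constant. Section~\ref{sec:app} treats restricted procedures, and scores that come without an exchange rate. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

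\section{Problem Formulation}\label{sec:form}

\subsection{The price of post-selection}
Let $\cZ$ be a measurable space with measurable singletons, and let $\nu$ be a known $\sigma$-finite measure on $\cZ$ that measures size. For $z=(x,y)$, one can take $\nu$ to be the product of a reference distribution for $x$, such as the empirical distribution of an independent unlabeled sample, and Lebesgue or counting measure for $y$. No relation between $\nu$ and $P$ is assumed.

As in \citet[Example 2.3]{sk}, each observation carries an independent uniform variable. A prediction set is thus a measurable $C\subseteq\cZ\times[0,1]$, and $A\subseteq\cZ$ is identified with $A\times[0,1]$. Put
\[
\cov_P(C)=(P\otimes\mathrm{Leb})(C),\qquad \size(C)=(\nu\otimes\mathrm{Leb})(C),\qquad U_\lambda(C)=\cov_P(C)-\lambda\,\size(C).
\]
The utility $U_\lambda$ is that of an analyst who gives up $\lambda$ units of coverage to save one unit of size. It is also the Lagrangian for minimizing size under a coverage constraint.

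A \emph{procedure}, possibly randomized, maps $Z_1,\dots,Z_n$ to a \emph{menu}. This is a countable list of pairs $(C,\alpha)$ that includes $(\emptyset,1)$ and $(\cZ,0)$. The menu is \emph{valid} if $\cov_P(C)\ge1-\alpha$ for every pair, as in \eqref{eq:simul}. The best utility that it certifies at rate $\lambda$ is
\[
\wh V(\lambda)=\sup_{(C,\alpha)}\{1-\alpha-\lambda\,\size(C)\},
\]
a nonnegative and nonincreasing function of $\lambda$. Any family $\{(\wh C_\alpha,\alpha)\}$ has a countable subfamily with the same $\wh V$.

A \emph{design} $\bH=(\cH_\lambda)_{\lambda\in\Lambda}$ consists of a set of rates $\Lambda\subseteq[e^{-n},e^n]$ and a nonempty class $\cH_\lambda$ of measurable subsets of $\cZ$ for each rate. It is fixed before calibration, typically from training data. It is \emph{nontrivial} if some candidate differs from both $\emptyset$ and $\cZ$. We assume the usual measurability of suprema over these classes.

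\begin{definition}\label{def:price}\textbf{[Price]}
A procedure \emph{achieves} $\eps$ if for every $P$, with probability at least $1-\delta$, its menu is valid and
\[
\wh V(\lambda)\ \ge\ \sup_{A\in\cH_\lambda}U_\lambda(A)-\eps\qquad\text{for all }\lambda\in\Lambda .
\]
The price $\eps^*_{n,\delta}(\bH)$ is the infimum of all $\eps\ge0$ such that, for every $\nu$, some procedure achieves $\eps$.
\end{definition}

The benchmark is an oracle that knows $P$ and pays nothing for certification. The procedure may use any sets it likes.

\subsection{Local dimension and the minimax price}
\begin{definition}\textbf{[Local dimension]}
A \emph{window} is a set of rates $\{\lambda:x\le\log\lambda\le x+n^{-1/2}\}$. The local dimension of a design is
\[
d_n(\bH)=\sup_{\text{windows }W}\ \VC\Big(\bigcup_{\lambda\in\Lambda\cap W}\cH_\lambda\Big).
\]
\end{definition}

\begin{theorem}[Characterization of the price]\label{thm:main}
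There are universal constants $c,K>0$ such that for all $n\ge1$, all $\delta\in(0,1/8]$ and every nontrivial design,
\[
c\min\bigg\{1,\sqrt{\frac{d_n(\bH)+\log(1/\delta)}{n}}\bigg\}\ \le\ \eps^*_{n,\delta}(\bH)\ \le\ K\min\bigg\{1,\sqrt{\frac{d_n(\bH)+\log(1/\delta)}{n}}\bigg\}.
\]
The upper bound is achieved by a procedure whose sets are nested.
\end{theorem}

Both bounds hold for each individual design. A union bound over windows gives the upper bound only with $\log(n/\delta)$ in place of $\log(1/\delta)$.

\begin{exmp}\textbf{One score.}
If every $\cH_\lambda$ consists of the sublevel sets of the same score, then $d_n\le1$. This is the setting of \citet{sk}, whose DKW sets achieve $\eps=\sqrt{2\log(2/\delta)/n}$.
\end{exmp}

\begin{exmp}\label{ex:scores}\textbf{One score per rate.}
Let $\cH_\lambda$ consist of the sublevel sets of a score $s_\lambda$, with at most $N$ rates in any window. The scores need not be related. A union of $N$ nested families has at most $N(d+1)$ traces on $d$ points, so $d_n=O(\log 2N)$. Hence the price is $O(\sqrt{\log(N/\delta)/n})$, whatever the total number of scores. Conversely, $N$ scores in one window can shatter $\lfloor\log_2N\rfloor$ points, so the dependence on $N$ cannot be improved.
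\end{exmp}

\begin{exmp}\textbf{One model per rate.}
Let $\cZ=\R^p\times\R$, and let $\cH_\lambda$ consist of the bands $\{(x,y):a^\top\phi_\lambda(x)\le y\le b^\top\phi_\lambda(x)\}$, where $\phi_\lambda$ is a $q$-dimensional feature map learned for the rate $\lambda$. With at most one rate per window, $d_n=O(q)$. The bound is the same as if all rates shared one feature map.
\end{exmp}

\section{Methods}\label{sec:methods}

\subsection{Selecting and merging predictors: literature review}
\citet{yk} select among conformal scores at a fixed level. \citet{zf} reduce the cost of inference on a selected winner by correcting only for plausible winners, and we borrow their screening idea in Section~\ref{sec:unlabeled}. Comparing classifiers at all exchange rates at once is the idea behind the ROC convex hull of \citet{pf}, which mixes the given classifiers.

The closest work on merging concerns omniprediction \citep{gopalan}, where one predictor must compete with a benchmark class under many losses. \citet{okk}, \citet{gt} and \citet{nr} obtain errors of order $n^{-1/2}$ up to logarithmic factors. In particular, \citet{gt} fit one classifier for each cost ratio on a grid and then ensemble them, so the idea of merging rate-specific predictors appears there. An error of that size is too large here. It is no smaller than the Bonferroni correction, while the exact constant requires an error of $o(n^{-1/2})$. We also need an infinite class at each rate, an infinite size measure, and bounds that do not grow with $\lambda$.

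Our construction passes a family of tests in the manner of multicalibration \citep{hkrr}. It hedges between adjacent grid points, as in \citet{foster} and defensive forecasting \citep{vts}. It also uses second-order multiplicative updates \citep{cms}, chaining, and online-to-batch conversion. The gain comes from two features. A test at distance $\gamma$ from the forecast can use a learning rate of order $\gamma$ at no cost. Moreover, the multiplicity correction counts only tests that are active at the same forecast (Lemma~\ref{lem:tests}).

\subsection{Routing}
Fix rates $\lambda_1<\dots<\lambda_m$ with classes $\cH_1,\dots,\cH_m$, and put $x_i=\log\lambda_i$. A \emph{router} is a measurable map $r$ from $\cZ\times[0,1]$ to a finite subset of $\R$. It can be read as a forecast of $\log(dP/d\nu)$. For $A\in\cH_i$, define the \emph{routed set}
\[
A^{r,i}=\{r>x_i\}\ \cup\ \big(\{r=x_i\}\cap A\big).
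\]
The class $\cH_i$ is consulted only on $\{r=x_i\}$, and these regions are disjoint. Routed sets for different rates are nested. As a result, the VC dimension of all routed sets together exceeds $\max_i\VC(\cH_i)$ by at most two. The next theorem shows that this reduction costs very little.

\begin{theorem}[Routing]\label{thm:route}
Let $h\in(0,1/2]$ and $\delta\in(0,1/8]$. Suppose that $x_{i+1}-x_i\ge h$ and $\VC(\cH_i)\le d$ for all $i$, and put $D=d+\log(1/\delta)$. From $\nu$, $n$ IID observations and auxiliary randomness, one can construct a router such that with probability at least $1-\delta$, for all $i\le m$,
\[
\sup_{A\in\cH_i}U_{\lambda_i}(A^{r,i})\ \ge\ \sup_{A\in\cH_i}U_{\lambda_i}(A)-K\left\{\frac{D}{nh}\log\Big(2+\frac{nh^2}{D}\Big)+\frac{\log m}{n}\right\}.
\]
Here $K$ is a universal constant.
\end{theorem}

To see why $1/(nh)$ is the natural order, consider two sets that cross. Let $R$ be the region included at the rate $\lambda e^h$ but excluded at the smaller rate $\lambda$. Adding $R$ to the second set is harmless if $P(R)/\nu(R)\ge\lambda$. Removing it from the first is harmless if $P(R)/\nu(R)\le\lambda e^h$. A harmful decision therefore requires a relative error of order $h$ in estimating $P(R)$. This is likely only if $P(R)=O(1/(nh^2))$, and then the loss is $O(1/(nh))$. The proof resolves all crossings together without a union bound over the rates in the leading term.

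The upper bound of Theorem~\ref{thm:main} follows by rounding the log-rates to a grid of mesh $h=\sqrt{D/n}$, routing on half of the data, and certifying the routed sets on the other half.

\subsection{Merged scores and the exact constant}
Suppose now that $\cH_i=\{\{s_i\le t\}:t\in\R\}$ for a score $s_i$. The routed sets then form a single nested family. List the values of $r$ together with $x_1,\dots,x_m$ in decreasing order, and let $j(x)$ be the position of $x$ in this list. Fix an increasing bijection $\chi:\R\to(0,1)$ and define
\begin{equation}\label{eq:merged}
s=j(r)+\sum_{i=1}^m\one\{r=x_i\}\,\chi(s_i).
\end{equation}
Then $\{s\le j(x_i)+\chi(t)\}=\{s_i\le t\}^{r,i}$. Algorithm~\ref{alg} passes this score to the method of \citet{sk}.

\begin{algorithm}[ht]
\caption{Simultaneous $\delta$-PAC prediction with one score per rate}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Scores $s_i$ with rates $\lambda_i$, size measure $\nu$, data $Z_1,\dots,Z_n$, and $0<\omega<\min\{\delta,1/8\}$.
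\STATE Construct the router of Theorem~\ref{thm:route} from $\lfloor\omega n\rfloor$ observations, with failure probability $\omega$.
\STATE Evaluate the merged score \eqref{eq:merged} on the other $n'$ observations. Let $S_1,\dots,S_{n'}$ be the values and $\wh F$ their empirical distribution function.
\STATE Let $e_{n'}$ be the $(1-\delta+\omega)$-quantile of the two-sided Kolmogorov--Smirnov distance for $n'$ uniform observations.
\ENSURE The sets $\{s\le S_l\}$ with levels $\alpha_l=\min\{1,\,1-\wh F(S_l)+e_{n'}\}$, for $l\le n'$.
\end{algorithmic}
\end{algorithm}

Let $\mathbb B$ be a Brownian bridge, and define $k_\delta$ by $\prob(\sup_t|\mathbb B(t)|>k_\delta)=\delta$. Call finitely many scores \emph{tie-free} if they are all injective on a common infinite subset of $\cZ$. This holds whenever they all have continuous distributions under some probability measure, since an IID sequence from that measure almost surely provides the subset.

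\begin{theorem}[Exact constant]\label{thm:sharp}
Fix $\delta\in(0,1)$. For each $n$, let $\bH_n$ be a design with $m_n$ rates and one score per rate. Suppose that the log-rates are $h_n$-separated, with $h_n\sqrt n\to\infty$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg}, with $\omega\to0$ slowly enough, achieves $(2k_\delta+o(1))/\sqrt n$. The $o(1)$ does not depend on the scores or on $\nu$.
\item[(b)] If in addition $m_n\to\infty$ and the scores of each $\bH_n$ are tie-free, then
\[
\lim_{n\to\infty}\sqrt n\;\eps^*_{n,\delta}(\bH_n)=2k_\delta .
\]
\end{enumerate}
\end{theorem}

The limit is the same whether the scores are identical or unrelated. For identical scores, part (b) is an optimality statement for \citet{sk}: in the sense of Definition~\ref{def:price}, no procedure improves to first order on their fixed-width band with the exact Kolmogorov--Smirnov quantile. This extends the asymptotic minimaxity of \citet{dkw} to procedures that may output arbitrary sets. Using the DKW inequality replaces $k_\delta$ by $\sqrt{\log(2/\delta)/2}$; at $\delta=0.05$ both are $1.358$ to three decimals.

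The scale $n^{-1/2}$ in the separation condition cannot be lowered. If $\delta\le1/8$ and the number of rates in one window tends to infinity, Example~\ref{ex:scores} gives scores with $\sqrt n\,\eps^*_{n,\delta}\to\infty$.

\section{An Example and an Application}\label{sec:app}

\subsection{Certifying the candidates is not enough}
Call a procedure \emph{restricted} if each set on its menu is a candidate, $\emptyset$, $\cZ$, or a mixture of these chosen by the auxiliary uniform variable alone. This covers every multiple testing correction applied to the candidates, however it exploits their dependence. It also covers convex hull methods.

\begin{proposition}\label{prop:proper}
Let $\delta\le1/8$. For any $m\ge2$ distinct rates, there are a space $\cZ$, a size measure $\nu$ and a design with one set per rate for which no restricted procedure achieves $\eps<\frac12\min\{1,\sqrt{\log m/n}\}$.
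\end{proposition}

If no window contains two of the rates, this design has $d_n=0$. Its price is then $O(\sqrt{\log(1/\delta)/n})$ by Theorem~\ref{thm:main}.

\subsection{Scores indexed by a nominal level}\label{sec:unlabeled}
Quantile regression at $M$ nominal levels gives scores $s_1,\dots,s_M$ with no exchange rates attached. The rates can be assigned from the data. Let $\Lambda\subseteq[e^{-n},e^n]$ be a compact interval, and put
\[
V_j(\lambda)=\sup_{t\in[-\infty,\infty)}U_\lambda(\{s_j\le t\}),\qquad V(\lambda)=\max_{j\le M}V_j(\lambda),\qquad \tau=\sqrt{\log(4M/\delta)/n}.
\]
Let $N_P=\max_{\lambda\in\Lambda}\#\{j:V_j(\lambda)\ge V(\lambda)-4\tau\}$ be the largest number of scores that are nearly best at one rate.

\begin{corollary}\label{cor:screen}
Let $\delta\le1/8$. There is a procedure such that for every $P$, with probability at least $1-\delta$, its menu is nested and valid, and
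\[
\wh V(\lambda)\ge V(\lambda)-K\sqrt{\log(N_P/\delta)/n}\qquad\text{for all }\lambda\in\Lambda .
\]
Here $K$ is a universal constant.
\end{corollary}

For instance, suppose that $V(\lambda)-V_j(\lambda)\ge c_0(\log\lambda-j/M)^2$ on $\Lambda=[1,e]$, so that each score is a specialist for one rate. Then $N_P\le1+4M\sqrt{\tau/c_0}$. For fixed $c_0$ and $\delta$, this stays bounded for $M$ up to order $(n/\log n)^{1/4}$.

\section{Conclusion}\label{sec:concl}
A common score is not needed for choosing the miscoverage level at the cost $n^{-1/2}$. For fixed $\delta\le1/8$, what is necessary and sufficient is bounded VC dimension among candidates whose exchange rates the sample cannot tell apart. With many well-separated rates and tie-free scores, even the constant is that of the single-score method, and that constant is optimal.

The constants in Theorem~\ref{thm:route} are large, the router is randomized, and we make no claim about its computational cost. We have treated the size measure as known. Our criterion is additive and uniform in $\lambda$, so it does not reward the narrower tails of the band of \citet{dw}. That band can be used with the merged score, but we do not know the minimax price under a criterion weighted towards small $\alpha$. The exact constant when $h\sqrt n$ has a finite positive limit is also open.

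\newpage
\appendix

\section{A forecaster that passes one-sided tests}
Let $\cG\subset\R$ be a finite grid with at least two points. A \emph{test} $a$ consists of a measurable region $E_a\subseteq\cZ\times\cG$, a sign $\sigma_a\in\{\pm1\}$, a log-rate $x_a\in\cG$ and a margin $\gamma_a\in(0,1]$, such that
\begin{equation}\label{eq:margin}
\sigma_a(x_a-g)\ge\gamma_a\qquad\text{for all }(z,g)\in E_a .
\end{equation}
The test is \emph{active} at $(z,g)$ if $(z,g)\in E_a$. For a router $r$ with values in $\cG$, put $E_a[r]=\{(z,u):(z,r(z,u))\in E_a\}$.

\begin{lemma}\label{lem:tests}
Let $\nu$ be finite and $\delta\in(0,1)$. Suppose that finitely many tests have weights $w_a>0$ with
\begin{equation}\label{eq:kraft}
\sum_aw_a\one\{(z,g)\in E_a\}\le1\qquad\text{for every }(z,g).
\end{equation}
From $n$ IID observations and auxiliary randomness, one can construct a router with values in $\cG$ such that, with probability at least $1-\delta-e^{-n/6}$,
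\[
\sigma_aU_{\exp(x_a)}(E_a[r])\le\frac{40}{n\gamma_a}\log\Big(2+\frac{n\gamma_a^2}{w_a\delta}\Big)\qquad\text{for all }a .
\]
\end{lemma}

The total weight $\sum_aw_a$ may be arbitrarily large.

\begin{proof}
If $\nu=0$, take $r\equiv\max\cG$. Positive tests are then inactive, and the left side is nonpositive for negative tests. Assume from now on that $\nu\ne0$.

\emph{Step 1: an online problem.} For an integer $T\ge n$, put $q=n/(2T)$ and $\rho(x)=qe^x\nu(\cZ)/(1-q)$. Choose $T$ so large that $\rho(\max\cG)^2\le q$. For $t=1,\dots,T$, draw $Y_t\sim\mathrm{Bernoulli}(q)$. If $Y_t=1$, let $W_t$ be the next unused observation. Otherwise draw $W_t$ from $\nu/\nu(\cZ)$. We analyze the process with an unlimited supply of observations, so that the pairs $(W_t,Y_t)$ are IID. By Chernoff's bound, more than $n$ observations are requested with probability at most $e^{-n/6}$.

Before step $t$ we choose a Markov kernel $\kappa_t$ from $\cZ$ to $\cG$, specified in Step 2. Put $\eta_a=\gamma_a/10$, $\psi_a(1)=1$ and $\psi_a(0)=-\rho(x_a)$. Define
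\[
f_{a,t}(z)=\kappa_t(\{g:(z,g)\in E_a\}\mid z),\quad X_{a,t}=\sigma_af_{a,t}(W_t)\psi_a(Y_t),\quad S_{a,t}=f_{a,t}(W_t)\psi_a(Y_t)^2 .
\]
Then $X_{a,t}^2\le S_{a,t}\le|X_{a,t}|\le1$. Let $\E_{t-1}$ denote expectation given the past. We have
\[
\bar X_{a,t}:=\E_{t-1}X_{a,t}=q\sigma_a\int f_{a,t}\,d(P-e^{x_a}\nu).
\]
Let $r(z,\cdot)$ be the quantile function of $T^{-1}\sum_t\kappa_t(\cdot\mid z)$. Then
\begin{equation}\label{eq:batch}
\sum_{t}\bar X_{a,t}=\frac n2\,\sigma_aU_{\exp(x_a)}(E_a[r]).
\end{equation}
By \eqref{eq:kraft}, $\sum_aw_aS_{a,t}\le Y_t+q$. Therefore
\begin{equation}\label{eq:var}
\E\sum_t\sum_aw_aS_{a,t}\le n .
\end{equation}
Define $G_{a,t}=\prod_{l\le t}(1+u_{a,l})$ and $J_{a,t}=\prod_{l\le t}(1+u'_{a,l})$, where
\[
u_{a,t}=\eta_aX_{a,t}+2\eta_a^2S_{a,t},\qquad 1+u'_{a,t}=\exp\big(\eta_a\bar X_{a,t}-\eta_aX_{a,t}-\eta_a^2X_{a,t}^2\big).
\]
Since $\log(1+y+2y^2)\ge y+y^2$ for $|y|\le1/10$,
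\begin{equation}\label{eq:GJ}
\eta_a\sum_t\bar X_{a,t}\le\log G_{a,T}+\log J_{a,T}.
\end{equation}

\emph{Step 2: the choice of $\kappa_t$.} Put $v_a=w_a\eta_a^{-2}(G_{a,t-1}-1)_+$. We choose $\kappa_t$ so that
\begin{equation}\label{eq:hedge}
\sum_av_au_{a,t}\le0\qquad\text{for every value of }(W_t,Y_t).
\end{equation}
The left side is the $\kappa_t(\cdot\mid W_t)$-average of $B_{Y_t}(W_t,\cdot)$, where
\[
B_y(z,g)=\sum_{a:\,(z,g)\in E_a}v_a\eta_a\big\{\sigma_a\psi_a(y)+2\eta_a\psi_a(y)^2\big\}.
\]
Fix $z$. By \eqref{eq:margin}, only positive tests are active at $\min\cG$, and only negative tests at $\max\cG$. Hence $B_1(z,\min\cG)\ge0\ge B_1(z,\max\cG)$. Take the first pair of adjacent grid points $g_0<g_1$ with $B_1(z,g_0)\ge0\ge B_1(z,g_1)$. Let $\kappa_t(\cdot\mid z)$ be a distribution on $\{g_0,g_1\}$ under which $B_1$ has mean zero.

Put $x^*=(g_0+g_1)/2$. If a positive test is active at $g\in\{g_0,g_1\}$, then $x_a$ is a grid point above $g$, so $x_a\ge g_1$. It follows that $x_a-x^*\ge(x_a-g_0)/2\ge\gamma_a/2$. By symmetry, $\sigma_a(x_a-x^*)\ge\gamma_a/2$ for every test active at $g_0$ or $g_1$. For such a test,
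\[
\sigma_a\frac{\rho(x_a)-\rho(x^*)}{\rho(x_a)+\rho(x^*)}=\tanh\frac{\sigma_a(x_a-x^*)}2\ge\tanh\frac{\gamma_a}4\ge\frac{\gamma_a}5=2\eta_a .
\]
Its contribution to $\rho(x^*)B_1+B_0$ is
\[
v_a\eta_a\big\{\sigma_a(\rho(x^*)-\rho(x_a))+2\eta_a(\rho(x^*)+\rho(x_a)^2)\big\},
\]
which is nonpositive because $\rho(x_a)\le1$. Since $B_1$ has mean zero, $B_0$ has nonpositive mean. This proves \eqref{eq:hedge}.

\emph{Step 3: a potential that starts at zero.} Let $\varphi(y)=(y-1-\log y)\one\{y\ge1\}$ for $y>0$. Its derivative $\varphi'(y)=(1-1/y)_+$ is absolutely continuous, with $\varphi''(y)\le y^{-2}$ almost everywhere. Taylor's formula gives, for $u\ge-1/2$,
\begin{equation}\label{eq:phi}
\varphi(y(1+u))-\varphi(y)-(y-1)_+u\ \le\ u-\log(1+u)\ \le\ u^2 .
\end{equation}
We drop the indices $a,t$ in the following estimates. First, $|u|\le1.2\eta|X|$, so $u^2\le2\eta^2S$. Next, the exponent defining $u'$ has absolute value at most $\eta(|\bar X|+1.1|X|)\le0.21$. Hence $|u'|\le1.12\eta(|\bar X|+1.1|X|)$, and $\E_{t-1}u'^2\le6\eta^2\E_{t-1}S$. Both $u$ and $u'$ exceed $-1/2$. Finally, $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, so $\E_{t-1}(1+u')\le e^{\eta\bar X}(1-\eta\bar X)\le1$.

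Put $\Phi_t=\sum_aw_a\eta_a^{-2}\{\varphi(G_{a,t})+\varphi(J_{a,t})\}$. Then $\Phi_t\ge0$ and $\Phi_0=0$. By \eqref{eq:hedge}, \eqref{eq:phi} and the estimates above,
\[
\E_{t-1}\Phi_t-\Phi_{t-1}\le8\,\E_{t-1}\sum_aw_aS_{a,t}.
\]
By \eqref{eq:var} and Markov's inequality, $\Phi_T\le8n/\delta$ with probability at least $1-\delta$. Since $y\le2+2\varphi(y)$, on this event every test satisfies
\[
\max\{G_{a,T},J_{a,T}\}\le2+\frac{16n\eta_a^2}{w_a\delta}\le2+\frac{n\gamma_a^2}{w_a\delta}.
\]
Combining this with \eqref{eq:batch} and \eqref{eq:GJ} completes the proof.
\end{proof}

\section{Proofs}
We write $\lesssim$ for inequality up to a universal constant. Let $\mathcal A$ be a class of VC dimension at most $d$, let $\Pi_{\mathcal A}(N)$ be its largest number of traces on $N$ points, and let $P_n$ be the empirical measure. We use the following standard facts. For (F1), (F3) and (F4) see \citet[Sections 3 and 5]{bbl}, for (F2) see \citet{haussler}, and for (F5) see \citet[Chapter 2]{tsybakov}.
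\begin{enumerate}
\item[(F1)] $\Pi_{\mathcal A}(N)\le(eN/D)^D$ whenever $\max\{d,1\}\le D\le N$.
\item[(F2)] For $\zeta\in(0,1]$, $\mathcal A$ contains a $\zeta$-net for the distance $P_n(A\triangle B)$ with at most $e(d+1)(2e/\zeta)^d$ members.
\item[(F3)] With probability at least $1-\delta$, all $A\in\mathcal A$ satisfy $P(A)\le2P_n(A)+4\log(4\Pi_{\mathcal A}(2n)/\delta)/n$.
\item[(F4)] For $\delta\le1/2$, with probability at least $1-\delta$, $\sup_{\mathcal A}|P_n-P|\lesssim\sqrt{(d+\log(1/\delta))/n}$.
\item[(F5)] For two probability measures, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:route}}
\begin{proof}
Put $L=\log(2+nh^2/D)$ and $\beta=DL/(nh)+(\log m)/n$. Halving the sample changes only constants, so we may assume that two independent samples of size $n$ are available. A constant router below $x_1$ makes all routed sets empty and loses at most $1$. We may therefore also assume that $D\le n/12$, which gives $e^{-n/6}\le\delta/3$.

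Let $k_*=\lfloor\log_2(1/h)\rfloor\ge1$, and put $\gamma_k=2^kh$ for $0\le k\le k_*$. Then $\gamma_{k_*}\in(1/2,1]$. Since $n/D\le e^L/h^2$ and $L\ge\log2$,
\begin{equation}\label{eq:logs}
\log(2en/D)\lesssim L+k_*\lesssim L/h .
\end{equation}

\emph{Step 1: finite classes and nets.} Let $P_n$ be the empirical measure of the first sample. The symmetric differences of members of $\cH_i$ have at most $(2en/D)^{2D}$ traces on $2n$ points. By (F3), a union bound over $i$, and \eqref{eq:logs}, there is $\tau\lesssim\beta$ such that with probability at least $1-\delta/3$,
\begin{equation}\label{eq:rel}
P(A\triangle B)\le2P_n(A\triangle B)+\tau\qquad\text{for all $i$ and all }A,B\in\cH_i .
\end{equation}
Condition on a first sample for which this holds.

Discard the sets of infinite size, whose utility is $-\infty$. For each remaining trace of $\cH_i$ on the sample, keep one set whose value of $\lambda_i\nu(A)$ is within $1/n$ of the infimum for that trace. Call the resulting finite class $\cH_i'$. By \eqref{eq:rel}, passing from $\cH_i$ to $\cH'_i$ lowers the supremum of $U_{\lambda_i}$ by at most $\tau+1/n\lesssim\beta$. It is thus enough to show that
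\begin{equation}\label{eq:goal}
U_{\lambda_i}(A)-U_{\lambda_i}(A^{r,i})\lesssim\beta\qquad\text{for all $i$ and all }A\in\cH'_i .
\end{equation}
Let $\cZ_0$ be the union of all the sets kept. It has finite size.

Put $\zeta_k=4^{-k}e^{-L}$. For $k<k_*$, let $\cN_{i,k}\subseteq\cH'_i$ be a $\zeta_k$-net as in (F2). Let $\cN_{i,k_*}=\cH'_i$. By (F1), (F2) and \eqref{eq:logs},
\begin{equation}\label{eq:net}
\log|\cN_{i,k}|\lesssim D(k+L),\qquad 0\le k\le k_* .
\end{equation}

\emph{Step 2: the tests.} Choose a grid $\cG$ that contains all $x_i$, has consecutive gaps in $[h,2h]$, and extends at least $4$ beyond $x_1$ and $x_m$. Define the shells and punctured balls
\[
R^\pm_{i,k}=\{g\in\cG:\gamma_k\le\pm(x_i-g)<2\gamma_k\},\qquad I_{i,k}=\{g\in\cG:0<|x_i-g|<\gamma_k\},
\]
with the upper constraint in $R^\pm_{i,k}$ omitted when $k=k_*$. Choose grid points $x^\pm_{i,k}$ with $2\gamma_k\le\pm(x^\pm_{i,k}-x_i)\le4\gamma_k$. The tests of type $(i,k)$ are listed below, with $B$ ranging over $\cN_{i,k}$ and $B'$ over $\cN_{i,k-1}$. The last two rows are present only for $k\ge1$.
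\[
\begin{array}{lcc}
\text{region}&\text{sign}&\text{log-rate}\\ \hline
B\times R^+_{i,k}&+1&x_i\\
(\cZ_0\setminus B)\times R^-_{i,k}&-1&x_i\\
(B\setminus B')\times I_{i,k}&+1&x^+_{i,k}\\
(B'\setminus B)\times I_{i,k}&-1&x^-_{i,k}
\end{array}
\]
Each of them satisfies \eqref{eq:margin} with margin $\gamma_k$.

By \eqref{eq:net}, there are at most $t_k$ tests of type $(i,k)$, where $\log t_k\lesssim D(k+L)$. For $k<k_*$, such a test can be active at $g$ only if $0<|x_i-g|<2^{k+1}h$. For given $g$, this leaves at most $m_k=2^{k+2}$ values of $i$. Put $m_{k_*}=m$. The weights $w_a=(2^{k+1}m_kt_k)^{-1}$ then satisfy \eqref{eq:kraft}.

Apply Lemma~\ref{lem:tests} to the second sample, with $\nu$ restricted to $\cZ_0$ and with $\delta/3$ in place of $\delta$. Redefine $r=\min\cG$ outside $\cZ_0$, which changes no $E_a[r]$. We have $n\gamma_k^2\le4^kDe^L$ and $\log(1/\delta)\le D$. So with probability at least $1-2\delta/3$, every test of type $(i,k)$ satisfies $\sigma_aU_{\exp(x_a)}(E_a[r])\le\xi_k$, where
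\begin{equation}\label{eq:xi}
0\le\xi_k\lesssim\frac{D(k+L)+\one\{k=k_*\}\log m}{n2^kh},\qquad\text{and hence}\qquad\sum_k\xi_k\lesssim\beta .
\end{equation}

\emph{Step 3: chaining.} Fix $i$ and $A\in\cH'_i$. Let $A_k\in\cN_{i,k}$ be a nearest net point to $A$, with $A_{k_*}=A$. On $\cZ\times[0,1]$,
\begin{align}
\one_A-\one_{A^{r,i}}={}&\sum_{k=0}^{k_*}\Big(\one_{A_k}\one\{r\in R^+_{i,k}\}-\one_{\cZ_0\setminus A_k}\one\{r\in R^-_{i,k}\}\Big)\notag\\
&+\sum_{k=1}^{k_*}\big(\one_{A_k\setminus A_{k-1}}-\one_{A_{k-1}\setminus A_k}\big)\one\{r\in I_{i,k}\}.\label{eq:chain}
\end{align}
Indeed, both sides vanish outside $\cZ_0$ and on $\{r=x_i\}$. Elsewhere $r$ lies in exactly one shell $R^\pm_{i,l}$, and it lies in $I_{i,k}$ exactly when $k>l$. The second sum then telescopes to $\one_A-\one_{A_l}$. The right side becomes $\one_A$ if $r<x_i$ and $\one_A-1$ if $r>x_i$, as required.

Integrate \eqref{eq:chain} against $(P-\lambda_i\nu)\otimes\mathrm{Leb}$. The first sum contributes at most $2\sum_k\xi_k$. Each of the two terms with index $k$ in the second sum is $\sigma_a\one_{E_a[r]}$ for a test whose rate $\lambda'=e^{x_a}$ satisfies $|\log(\lambda_i/\lambda')|\le4\gamma_k\le4$. From the identity
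\[
U_{\lambda_i}=(\lambda_i/\lambda')\,U_{\lambda'}+(1-\lambda_i/\lambda')\,\cov_P,
\]
this term contributes at most $e^4\xi_k+e^4\gamma_kP(A_k\triangle A_{k-1})$. By \eqref{eq:rel}, $P(A_k\triangle A_{k-1})\le10\zeta_k+\tau$. Finally,
\[
\sum_k\gamma_k\zeta_k\le2he^{-L}\le\frac{2D}{nh}\lesssim\beta,\qquad\sum_k\gamma_k\tau\le2\tau\lesssim\beta .
\]
Together with \eqref{eq:xi}, this gives \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Write $d=d_n(\bH)$ and $D=d+\log(1/\delta)$.

\emph{Upper bound.} The trivial menu achieves $\eps=1$, so assume that $h:=\sqrt{D/n}\le1/2$. Round each $\log\lambda$ up to a multiple of $h$. This gives rates $\lambda_1<\dots<\lambda_m$ with $m\le2n/h+2$, so $(\log m)/n\lesssim h$. Let $\cH_i$ be the union of the classes rounded to $\lambda_i$. It is covered by $\lceil\sqrt D\rceil$ windows. If it shatters $N\ge D$ points, (F1) gives $2^N\le\lceil\sqrt D\rceil(eN/D)^D$. Hence $\VC(\cH_i)\le K_0D$ for a universal $K_0\ge1$.

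Apply Theorem~\ref{thm:route} to half of the data, with dimension bound $K_0D$ and failure probability $\delta/2$. The routing error is $\lesssim h$.

The routed sets form a class of VC dimension at most $K_0D+2$. Indeed, if two points have different values of $r$, every routed set containing the point with the smaller value also contains the other. So $r$ is constant on any shattered set. On such a set the traces are those of at most one class $\cH_i$, together with the empty and the full trace.

By (F4), with probability at least $1-\delta/2$, the empirical coverage $\wh P$ on the second half is within $\eps_1=K_1h$ of $\cov_P$ for all routed sets. Here $K_1$ is universal. For each $i$, choose a set $C_i$ among the $A^{r,i}$, $A\in\cH_i$, that maximizes $\wh P-\lambda_i\size$ to within $1/n$. List it with level $\min\{1,1-\wh P(C_i)+\eps_1\}$. These sets are nested. On the two events above, the menu is valid and
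\[
\wh V(\lambda_i)\ge\sup_{A\in\cH_i}U_{\lambda_i}(A^{r,i})-2\eps_1-1/n\ge\sup_{A\in\cH_i}U_{\lambda_i}(A)-O(h).
\]
Now let $\lambda$ be rounded to $\lambda_i$, and let $A\in\cH_\lambda$. If $U_\lambda(A)\le0$, then $\wh V(\lambda)\ge U_\lambda(A)$. Otherwise $\lambda\nu(A)\le1$, so $U_{\lambda_i}(A)\ge U_\lambda(A)-(e^h-1)$. Since $\wh V(\lambda)\ge\wh V(\lambda_i)$, the upper bound follows.

\emph{Lower bound in $\delta$.} Suppose that $\eps$ can be achieved for every $\nu$. Choose $\lambda$, a set $A\in\cH_\lambda$, and points $z_1\in A$ and $z_0\notin A$. Let $\nu$ be the mass $1/\lambda$ at $z_0$. Let $P_p$ put mass $p$ on $z_1$ and $1-p$ on $z_0$. Under $P_p$, every set satisfies $U_\lambda(C)\le p=U_\lambda(A)$.

If $\eps<\Delta\le1/2$, the event $\{\wh V(\lambda)>1/2\}$ has probability at most $\delta$ under $P_{1/2}$ and at least $1-\delta$ under $P_{1/2+\Delta}$. Since $\mathrm{KL}(P_{1/2+\Delta}\|P_{1/2})\le4\Delta^2$, (F5) gives $4\delta\ge e^{-4n\Delta^2}$. Therefore
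\begin{equation}\label{eq:lowdelta}
\eps\ge\tfrac12\min\Big\{1,\sqrt{\log(1/(4\delta))/n}\Big\}.
\end{equation}
For $\delta\le1/8$ we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)\ge\log 2$. In particular, $\eps\ge0.4/\sqrt n$.

\emph{Lower bound in $d$.} We use Assouad's method. Assume $d\ge2$, since otherwise \eqref{eq:lowdelta} suffices. Put $b=\min\{\lfloor d/2\rfloor,n\}$. Take a window with left endpoint $\lambda_0$ whose candidates shatter $2b$ points $z_{l,\pm}$, $l\le b$. Let $\nu$ give each point mass $1/(2b\lambda_0)$. For $\sigma\in\{\pm1\}^b$, put
\[
P_\sigma(z_{l,\pm})=\frac{1\pm2\Delta\sigma_l}{2b},\qquad\Delta=\frac1{16}\sqrt{\frac bn}.
\]
Let $g_l(C)\in[-1,1]$ be the inclusion probability of $z_{l,+}$ in $C$ minus that of $z_{l,-}$. Under $P_\sigma$,
\[
U_{\lambda_0}(C)=\frac\Delta b\sum_l\sigma_lg_l(C)\ge-\Delta .
\]
Some candidate with rate $\lambda$ in the window has trace $\{z_{l,\sigma_l}:l\le b\}$. Its utility at that rate is $1/2+\Delta-\lambda/(2\lambda_0)\ge\Delta-0.9/\sqrt n$.

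Let $\wh C$ be the first set on the menu whose certified utility at $\lambda_0$ is within $0.1/\sqrt n$ of $\wh V(\lambda_0)$. Since $\wh V(\lambda_0)\ge\wh V(\lambda)$, with probability at least $1-\delta$ we have $U_{\lambda_0}(\wh C)\ge\Delta-\eps-1/\sqrt n$. Hence
\[
\E_\sigma U_{\lambda_0}(\wh C)\ge\tfrac34\Delta-\eps-1/\sqrt n .
\]
If $\sigma$ and $\sigma'$ differ in one coordinate, then $\mathrm{KL}(P_\sigma\|P_{\sigma'})=\frac{2\Delta}{b}\log\frac{1+2\Delta}{1-2\Delta}\le10\Delta^2/b$. By (F5), $\mathrm{TV}(P_\sigma^n,P_{\sigma'}^n)\le1/4$. The average over $\sigma$ of $\sigma_l\E_\sigma g_l(\wh C)$ is thus at most $1/4$, and that of $\E_\sigma U_{\lambda_0}(\wh C)$ is at most $\Delta/4$.

It follows that $\eps+1/\sqrt n\ge\Delta/2$. Since $1/\sqrt n\le2.5\eps$, we obtain $\eps\ge\Delta/7$. With $b\ge\min\{d/3,n\}$ and \eqref{eq:lowdelta}, this proves the lower bound.
\end{proof}

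\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
We may assume that $h_n\le1/2$.

(a) Fix $\omega$. Each class has VC dimension at most $1$, and $m_n\le2n/h_n+1$. Since $\log(2+y^2)/y\to0$ as $y=h_n\sqrt n\to\infty$, the routing error in Algorithm~\ref{alg} is $o(n^{-1/2})$, except with probability $\omega$.

Given the router, let $F$ be the distribution function of the merged score. Then $\sup_t|\wh F(t)-F(t)|\le e_{n'}$ except with probability $\delta-\omega$. The quantile transform shows that this holds for discontinuous $F$ as well. On this event the menu is valid.

For any $t$, the largest $S_l\le t$ gives a subset of $\{s\le t\}$ with the same empirical coverage; if there is no such $S_l$, use $\emptyset$. Thus $\wh V(\lambda)\ge U_\lambda(\{s\le t\})-2e_{n'}$ for all $t$ and $\lambda$. By \eqref{eq:merged}, every routed set has the form $\{s\le t\}$. The algorithm therefore achieves $2e_{n'}+o(n^{-1/2})$. Kolmogorov's limit theorem gives $\sqrt n\,e_{n'}\to k_{\delta-\omega}/\sqrt{1-\omega}$. Letting $\omega\to0$ slowly proves (a).

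(b) Fix $b\ge1$, and for large $n$ take $2b$ of the scores. They are tie-free, so by passing repeatedly to monotone subsequences we find an infinite sequence of points along which each is strictly monotone. At least $b$ of them are monotone in the same direction. Call their rates $\lambda_1<\dots<\lambda_b$. There are then points $z_0,\dots,z_b$ along which all $b$ scores strictly decrease. So each $\cH_{\lambda_j}$ contains a set $A_j$ with trace $\{z_j,\dots,z_b\}$.

Put $\mu_0=\lambda_1e^{-h_n/2}$, and $\mu_l=\lambda_le^{h_n/2}$ for $l\ge1$. Let $\nu$ be supported on these points, with $\nu(\{z_l\})=1/((b+1)\mu_l)$. Then
\[
\mu_l\ge\lambda_je^{h_n/2}\ \text{ for }l\ge j,\qquad\mu_l\le\lambda_je^{-h_n/2}\ \text{ for }l<j .
\]
For $\theta\in\R^b$ and large $n$, let $P_\theta$ be the distribution on the same points with
\[
P_\theta(A_j)=1-\frac j{b+1}+\frac{\theta_j}{\sqrt n},\qquad j\le b .
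\]
For fixed $\theta$, $P_\theta(\{z_l\})/\nu(\{z_l\})=\mu_l(1+O(n^{-1/2}))$. Since $h_n\sqrt n\to\infty$, for large $n$ this ratio exceeds $\lambda_j$ exactly when $l\ge j$. Hence $A_j$ maximizes $U_{\lambda_j}$ among \emph{all} randomized sets. A procedure that achieves $\eps_n$ therefore satisfies, with probability at least $1-\delta$,
\[
P_\theta(A_j)-\eps_n\le\wh V(\lambda_j)+\lambda_j\nu(A_j)\le P_\theta(A_j)\qquad\text{for all }j\le b .
\]
Adding $\eps_n/2$ to the middle term gives an estimator of $(P_\theta(A_j))_{j\le b}$ whose maximal error is at most $\eps_n/2$ on this event.

Suppose that $\sqrt n\,\eps_n\le2y$ along a subsequence. The experiment is multinomial with $b+1$ cells. At the uniform distribution, the inverse Fisher information for $(P(A_j))_j$ is the covariance matrix of $(\mathbb B(j/(b+1)))_j$. The local asymptotic minimax theorem \citep[Theorem 8.11]{vdv} states that, for a bowl-shaped loss of $\sqrt n$ times the error, the supremum over finite sets of $\theta$ of the $\liminf$ of the maximal risk is at least the expected loss of this Gaussian vector. With the loss $\one\{\|\cdot\|_\infty>y\}$, it gives
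\[
\prob\Big(\max_{j\le b}|\mathbb B(j/(b+1))|>y\Big)\le\delta .
\]
If $2y>\liminf_n\sqrt n\,\eps^*_{n,\delta}(\bH_n)$, this argument applies for every $b$. Letting $b\to\infty$ gives $y\ge k_\delta$. Together with (a), this proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:proper}}
\begin{proof}
Let the rates be $\lambda_1<\dots<\lambda_m$. Take $\cZ=\{\pm1\}^m\cup\{*\}$, and let $P_0$ be uniform on the cube. Let $\nu$ be $P_0/\lambda_m$ plus the mass $1/\lambda_1$ at $*$. The candidate for $\lambda_j$ is $A_j=\{z\in\{\pm1\}^m:z_j=1\}$.

Under $P_0$, at the rate $\lambda_j$, every candidate has utility $v_j=\frac12(1-\lambda_j/\lambda_m)\ge0$, while $\emptyset$ and $\cZ$ have nonpositive utility. A valid restricted menu therefore has $\wh V(\lambda_j)\le v_j$ for all $j$.

Put $\Delta=\frac12\min\{1,\sqrt{\log m/n}\}$ and $dP_j=(1+2\Delta z_j)\,dP_0$. Under $P_j$, $U_{\lambda_j}(A_j)=v_j+\Delta$. Suppose that a restricted procedure achieves $\eps<\Delta$. The event that $\wh V(\lambda_j)>v_j$ for some $j$ then has probability at most $1/8$ under $P_0^n$ and at least $7/8$ under $Q=m^{-1}\sum_jP_j^n$. The likelihood ratios $dP_j^n/dP_0^n$ are independent under $P_0^n$, so
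\[
\chi^2(Q\|P_0^n)=\frac{(1+4\Delta^2)^n-1}{m}\le1 .
\]
By the Cauchy--Schwarz inequality, $\mathrm{TV}(Q,P_0^n)\le1/2$. This is a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:screen}}
\begin{proof}
Assume $n\ge2$, since otherwise the trivial menu suffices. Let $\widetilde V_j$ be the plug-in estimate of $V_j$ from the first $\lceil n/2\rceil$ observations. By the DKW inequality and a union bound, with probability at least $1-\delta/2$ we have $|\widetilde V_j(\lambda)-V_j(\lambda)|\le\tau$ for all $j$ and $\lambda$.

Let $\Lambda'$ consist of the points $e^{-l/\sqrt n}\max\Lambda$, $l=0,1,\dots$, that lie in $\Lambda$. For $\lambda\in\Lambda'$, let $\cH_\lambda$ consist of $\emptyset$ and the sublevel sets of those scores with $\widetilde V_j(\lambda)\ge\max_{j'}\widetilde V_{j'}(\lambda)-2\tau$. On the event above, these scores include a best one, and there are at most $N_P$ of them. A window for the sample size $\lfloor n/2\rfloor$ contains at most two points of $\Lambda'$. As in Example~\ref{ex:scores}, the local dimension is therefore $\lesssim\log(2N_P)$.

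Apply the procedure of Theorem~\ref{thm:main} to this design and the remaining observations, with failure probability $\delta/2$. The range of the rates enters its proof only through $\log m\lesssim\log n$, which still holds. The resulting menu satisfies the claim on $\Lambda'$.

For $\lambda\in\Lambda$, let $\lambda'$ be the smallest point of $\Lambda'$ with $\lambda'\ge\lambda$. Then $\wh V(\lambda)\ge\wh V(\lambda')$. The rounding argument in the proof of Theorem~\ref{thm:main} gives $V(\lambda')\ge V(\lambda)-(e^{1/\sqrt n}-1)$, which extends the claim to $\Lambda$.
\end{proof}

\end{document}
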